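# Adaptive reversible integrators with few stages: constructions and order barriers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reversible integrators make it possible to train a neural ODE without storing its trajectory. Maslovskaya et al. obtained reversible methods of every even order $2k$ that accept variable time-steps, at the price of $2\cdot3^{k-1}$ vector field evaluations per step. We study how far this price can be reduced. We construct explicit symmetric methods that have order $2k$ for smooth problems on arbitrary grids. They use $2k-1$ stages that can be evaluated in parallel or, for $k\ge3$, only $2k-2$ sequential stages. They take no negative substeps and store $O(k)$ vectors. We then prove lower bounds for explicit general linear methods in Nordsieck form, with constant coefficients, that are zero-stable both forward and backward under variable steps. In this class, orders four and six need exactly three and four stages. The count $2k-1$ is optimal for parallel stages. For $k\ge3$, the count $2k-2$ is optimal when the nodes increase strictly within the step. Without either restriction, at least $k+1$ stages are needed for $k\ge2$.

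## 1. Introduction

The memory needed to backpropagate through a neural ODE [5] grows with the number of time-steps, unless the states can be recomputed. A reversible integrator recomputes them exactly, starting from the final state. For irregularly sampled data and for error control, it must do so with variable steps. The asynchronous leapfrog method (ALF) [13, 18] and the reversible Heun method [10] meet both requirements and have order two.

Maslovskaya, Ober-Blöbaum, Offen, Singh and Wembe [11] reached every even order $2k$ by applying Yoshida's composition [17] to pairs of ALF steps. This costs 6, 18 and 54 evaluations per step for orders four, six and eight, and it involves negative substeps. The shorter compositions in [17] would lower the last two counts to 14 and 30. McCallum and Foster [12] make any Runge–Kutta method reversible by calling it twice, which costs 8, 14 and 22 evaluations. Their construction also underlies [1]. The schemes of [15] are cheap, but only approximately reversible.

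Classical methods save evaluations by carrying information from one step to the next. Examples are Nordsieck methods [14], two-step and pseudo two-step Runge–Kutta methods [9, 6], and peer methods, which reach order $s+1$ with $s$ stages on variable grids [16]. These methods damp or overwrite old information, so they cannot be run backward stably. Explicit symmetric multistep methods can be run backward, and at constant step size they reach order four with one evaluation [8]. This suggests asking what it costs to have variable steps and a stable backward pass at the same time.

This paper gives two answers. First, we extend ALF to order $2k$ with $2k-1$ parallel stages, and with $2k-2$ sequential stages for $k\ge3$. As in [6, 14], the stages are predicted from stored derivatives. The new ingredient is to store each derivative twice and to reflect the two copies with opposite signs, which makes the step explicitly invertible. Second, we prove order barriers for the class of Section 2.2, which contains the methods of [11]. They show that the counts are optimal in this class up to order six. At every order they are optimal among methods with parallel stages and with strictly increasing nodes in the step, respectively. The bounds $s+1$ and $s+2$ resemble Dahlquist's first barrier [7], but they limit the order by the number of stages, however many vectors are stored.

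## 2. Background

### 2.1. Reversible networks

Consider
$$\dot z=f(z,t),\qquad z(0)=z_0\in\mathbb R^d, \tag{2.1}$$
where $f$ is smooth on $\mathbb R^d\times\mathbb R$ and includes the network parameters. A grid $t_0=0$, $t_{n+1}=t_n+h_n$ defines layers $\phi_{n+1}=\Psi_{h_n}(\phi_n,t_n)$ acting on an augmented state $\phi$. The method is *reversible* if each layer has an explicit inverse. It is *symmetric* if that inverse is $\Psi_{-h_n}(\cdot,t_{n+1})$.

**Asynchronous leapfrog.** Here $\phi=(z,v)$, and the new state, marked by a hat, is
$$F=f(z+\tfrac h2v,\;t+\tfrac h2),\qquad \hat z=z+hF,\qquad \hat v=2F-v .$$

### 2.2. Methods on an augmented space

Let $\phi=(\phi^1,\dots,\phi^r)$ have blocks in $\mathbb R^d$. Give block $i$ an integer *grade* $\nu_i\ge0$, so that positions have grade 0 and velocities have grade 1. Put $D_h=\operatorname{diag}(h^{\nu_i})$. An explicit $s$-stage general linear method in Nordsieck form [3] is
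$$Y=UD_h\phi+hAF,\qquad F_i=f(Y_i,t+c_ih),\qquad D_h\hat\phi=VD_h\phi+hBF . \tag{2.2}$$
The real matrices $A,B,U,V$ and the real nodes $c_i$ are constant, $A$ is strictly lower triangular, and matrices act blockwise. The initial state is $\phi^i=e^iz^{(\nu_i)}(0)$ for a fixed $e\in\mathbb R^r$. The output $z_n$ is the first block, with $\nu_1=0$ and $e^1=1$. Neither $r$ nor the grades are restricted.

**Definition 2.1.** Fix $\rho>1$.

1. The method is *two-sided stable* if all finite products of the matrices $D_\theta^{-1}VD_\theta$, $\theta\in[1,\rho]$, and the inverses of these products, are uniformly bounded.
2. It has *order* $p\ge1$ if, for every problem (2.1) solvable on $[0,1]$, we have $|z_n-z(t_n)|=O(h^p)$ uniformly over grids in $[0,1]$ with all steps in $[h,\rho h]$.

The first condition concerns only $f=0$. It asks that perturbations stay bounded in both passes, regardless of the depth of the network. It holds for ALF, reversible Heun, the compositions of [11], and the Runge–Kutta based methods of [12] with coupling $\lambda=1$. For fixed $\lambda<1$, the backward pass of the latter amplifies perturbations by $\lambda^{-N}$ over $N$ steps.

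As is usual for order barriers, we count stages. An evaluation shared by two consecutive steps, as in reversible Heun, is counted in both.

We write $\mathbf 1=(1,\dots,1)^\top$, $C=\operatorname{diag}(c_i)$ and $P(c)=(P(c_i))_{i=1}^s$.

## 3. New reversible architectures

Take nodes $0\le c_1<\dots<c_s\le1$ with $c_{s+1-i}=1-c_i$, and let $J$ be the matrix that reverses the order of the stages. Put $\mathcal P_m=\{P(c):\deg P\le m\}$. Let $A$ be strictly lower triangular with
$$A\mathcal P_m\subset\mathcal P_{m+1}\qquad(m\ge0). \tag{3.1}$$
For $j\ge1$ and $\epsilon=\pm1$ define
$$u_j=\frac{c^j}{j!}-\frac{Ac^{j-1}}{(j-1)!},\qquad u_j^\epsilon=\frac{u_j+\epsilon Ju_j}{2},$$
with powers taken entrywise. Every polynomial $P$ then satisfies
$$P(c)=P(0)\mathbf 1+\sum_{j\ge1}u_jP^{(j)}(0)+AP'(c). \tag{3.2}$$
The state consists of $z$ and two approximations $v_j^+,v_j^-$ of $z^{(j)}$ for each $j=1,\dots,s$.

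**Algorithm 1.** Step forward ($h>0$) or backward ($h<0$).

1. Compute $F_i=f(Y_i,t+c_ih)$ for $i=1,\dots,s$, where
$$Y=\mathbf 1z+\sum_{j=1}^s\sum_{\epsilon=\pm1}h^ju_j^\epsilon v_j^\epsilon+hAF .$$
2. Let $Q$ be the polynomial of degree at most $s$ with $Q(t)=z$ and $\dot Q(t+c_ih)=F_i$.
3. Output
$$\hat z=Q(t+h),\qquad \hat v_j^\epsilon=Q^{(j)}(t+h)+\epsilon(-1)^j\bigl(v_j^\epsilon-Q^{(j)}(t)\bigr).$$

This has the form (2.2), and $V$ is diagonal with entries $\pm1$. It is therefore two-sided stable.

**Theorem 3.1.** *Algorithm 1 is symmetric, and hence reversible.*

*Proof.* Applying (3.2) to $P(\xi)=Q(t+\xi h)$ rewrites the stage equations as
$$Y=Q(t+ch)+\sum_{j,\epsilon}h^ju_j^\epsilon\bigl(v_j^\epsilon-Q^{(j)}(t)\bigr). \tag{3.3}$$
Take a step of size $-h$ from the output, and try $JF$ as its stage derivatives. By the symmetry of the nodes, this gives the same polynomial $Q$. Since $Ju_j^\epsilon=\epsilon u_j^\epsilon$, the right-hand side of (3.3) for this step is
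$$JQ(t+ch)+\sum_{j,\epsilon}(-h)^ju_j^\epsilon\,\epsilon(-1)^j\bigl(v_j^\epsilon-Q^{(j)}(t)\bigr)=JY .$$
Thus $(JY,JF)$ solves the stage equations. They are explicit, so this is their only solution. Step 3 now returns $z$ and $v_j^\epsilon$. ∎

We use two instances of the algorithm.

**Parallel methods.** For $k\ge1$, the method $\Psi^{\mathrm P,2k}$ has $s=2k-1$, any nodes as above, and $A=0$. All its stages can be computed in one batched call of the network.

**Lobatto methods.** For $k\ge3$, the method $\Psi^{\mathrm L,2k}$ uses the $s=2k-2$ Lobatto nodes. These include 0 and 1, and their quadrature rule has positive weights $b$ and is exact up to degree $2s-3$. Put $\omega_l(\xi)=\prod_{i\le l}(\xi-c_i)$. Define $A$ on the basis $\omega_0(c),\dots,\omega_{s-1}(c)$ by
$$A\omega_l(c)=\frac{b^\top(I-C)\omega_l(c)}{b^\top\omega_{l+1}(c)}\,\omega_{l+1}(c)\quad(l\le s-2),\qquad A\omega_{s-1}(c)=0 .$$
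The first $l$ entries of $\omega_l(c)$ vanish and the others are positive. Hence the denominators are positive, $A$ is strictly lower triangular, and (3.1) holds. Checking on the basis, and using $c_s=1$ for its last vector, gives Butcher's simplifying condition $D(1)$ [3]:
$$b^\top A=b^\top(I-C). \tag{3.4}$$

Write $\|\phi\|_H=\max\bigl(|z|,\max_{j,\epsilon}H^j|v_j^\epsilon|\bigr)$.

**Theorem 3.2.** *Let $z$ solve (2.1) on $[0,T]$, and let $K_0\ge0$. For each method $\Psi^{\mathrm P,2k}$, $k\ge1$, and $\Psi^{\mathrm L,2k}$, $k\ge3$, there are $K,H_0,\delta_0>0$ with the following property. Take any grid in $[0,T]$ with $0<h_n\le H\le H_0$. Start from $z_0$ and from values satisfying*
$$H^j|v_j^\epsilon-z^{(j)}(0)|\le\begin{cases}K_0H^{s+1},&\epsilon=(-1)^{s+1},\\ K_0H^s,&\epsilon=(-1)^s.\end{cases} \tag{3.5}$$

1. *The error satisfies $|z_n-z(t_n)|\le KH^{2k}$ for all $n$.*
2. *If another numerical trajectory on this grid satisfies $\|\tilde\phi_m-\phi_m\|_H\le\delta_0$ for some $m$, then $\|\tilde\phi_n-\phi_n\|_H\le K\|\tilde\phi_m-\phi_m\|_H$ for all $n$, both before and after $m$.*

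No bound on the step ratios is needed. The proof shows that the step extends smoothly to an involution at $h=0$, linearizes this involution, and separates the errors by the sign $\epsilon$. It is given in Appendix A.

The block $v_s^\epsilon$ with $\epsilon=(-1)^s$ never changes, and (3.5) allows it to be zero. So $2s$ state vectors suffice, and $\Psi^{\mathrm P,2}$ is exactly ALF.

**Example 3.3.** With $c=(0,\frac12,1)$, the fourth order method has stages
$$Y_{1,3}=z+\tfrac h2v_1^++\tfrac{h^2}4v_2^++\tfrac{h^3}{12}v_3^+\mp\bigl(\tfrac h2v_1^-+\tfrac{h^2}4v_2^-\bigr),\qquad Y_2=z+\tfrac h2v_1^++\tfrac{h^2}8v_2^++\tfrac{h^3}{48}v_3^+ .$$
With $\delta=F_1-2F_2+F_3$, its update is
$$\begin{aligned}
\hat z&=z+\tfrac h6(F_1+4F_2+F_3), & \hat v_1^+&=F_1+F_3-v_1^+, & \hat v_1^-&=v_1^-+F_3-F_1,\\
\hat v_2^+&=v_2^++\tfrac4h\delta, & \hat v_2^-&=\tfrac2h(F_3-F_1)-v_2^-, & \hat v_3^+&=\tfrac8{h^2}\delta-v_3^+ .
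\end{aligned}$$

**Initialization.** Derivatives of $f$ are not needed. Put $Q_0=z_0$, and define $Q_{m+1}$ of degree at most $s$ by $Q_{m+1}(0)=z_0$ and $\dot Q_{m+1}(c_iH)=f(Q_m(c_iH),c_iH)$. Let $d_m$ be the uniform distance on $[0,H]$ between $Q_m$ and the Taylor polynomial of $z$ of degree $s$. Then $d_0=O(H)$ and $d_{m+1}=O(Hd_m+H^{s+1})$. By Markov's inequality, $v_j^\pm=Q_s^{(j)}(0)$ satisfies (3.5). This costs $s^2$ evaluations, once.

**Adaptive stepping and gradients.** Theorem 3.2 holds for every grid, so the steps may come from a controller or from observation times. If the accepted steps are stored, Theorem 3.1 reconstructs every state. Gradients are then computed as in [11, 18].

**Costs comparison.** Table 1 lists stages per step, excluding initialization and error estimation.

*Table 1. Stages and state size.*

| Method | Order 4 | Order 6 | Order 8 | Order $2k$ | State vectors |
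|---|---|---|---|---|---|
| Yoshida composition [11] | 6 | 18 | 54 | $2\cdot3^{k-1}$ | 2 |
| [12], shortest Runge–Kutta base | 8 | 14 | 22 | at least $4k$ | 2 |
| $\Psi^{\mathrm P,2k}$ | 3 | 5 | 7 | $2k-1$ | $4k-2$ |
| $\Psi^{\mathrm L,2k}$ | – | 4 | 6 | $2k-2$ | $4k-4$ |

**Remark 3.4.** The state is larger than in [11, 12], although its size is still independent of the depth. Theorem 3.2 concerns a fixed time interval and exact evaluations of $f$. A rounding error in $F_i$ enters $H^jv_j^\epsilon$ with a factor of order $h(H/h)^j$, which matters on very uneven grids. We claim no improvement in long-time stability over ALF; see [4] for the obstruction faced by explicit symmetric methods.

## 4. Order barriers

The lower bounds need only an arbitrarily small freedom in the step size. They require accuracy only of the output $z_n$, and they do not assume an explicit inverse.

**Theorem 4.1.** *Let a method (2.2) with $s$ stages be two-sided stable and of order $p$, for some $\rho>1$.*

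1. *We have $p\le2s$, and $p\le2s-1$ if $s\ge2$.*
2. *If $0\le c_1<\dots<c_s\le1$, then $p\le s+2$.*
3. *If $A=0$, then $p\le s+1$.*
4. *If all grades are 0 or 1, then $p\le s+1$.*

The proof, in Appendix B, has three parts. Two-sided stability forces $V$ to preserve grades and to have its spectrum on the unit circle. Errors in stored derivatives therefore never decay, and a grid can be tuned to resonate with them. Avoiding all such resonances imposes conditions on the nodes that cannot hold beyond the stated orders.

Combining Theorems 3.1, 3.2 and 4.1 gives the following counts.

**Corollary 4.2.** *Among two-sided stable methods (2.2) of order $2k$, the least number of stages is:*

- *$1,3,4$ for $k=1,2,3$, and between $k+1$ and $2k-2$ for $k\ge4$;*
- *exactly $2k-1$, for all $k\ge1$, under the restriction $A=0$;*
- *exactly $2k-2$, for all $k\ge3$, under the restriction $0\le c_1<\dots<c_s\le1$.*

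*All upper bounds are attained by explicit symmetric methods that keep their order on arbitrary grids.*

**Remark 4.3.** Part 4 of Theorem 4.1 covers every fixed composition of ALF steps. No choice of composition coefficients in [11] can therefore match the stage count of $\Psi^{\mathrm L,2k}$. Within the class (2.2), a two-sided stable method must store higher derivatives to do so.

## 5. Conclusion

The exponential stage count of [11] can be replaced by a linear one, while keeping exact reversibility and arbitrary time-steps. For two-sided stable methods (2.2), linear growth is necessary, and Corollary 4.2 gives the exact minimum in three settings. The unrestricted minimum in this class remains open from order eight on, where it is five or six. We have not compared error constants or training times, and experiments would be needed to assess the practical gain.

## Appendix A. Error analysis of the new methods

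We prove Theorem 3.2. Treat $z$ as the block $v_0^+$, with $u_0^+=\mathbf 1$. Define
$$\Lambda_0^+g=\int_0^1g,\qquad \Lambda_j^\epsilon g=g^{(j-1)}(1)-\epsilon(-1)^jg^{(j-1)}(0)\quad(j\ge1).$$
Let $\beta_j^\epsilon$ be the row vector with $\beta_j^\epsilon g(c)=\Lambda_j^\epsilon g$ for $\deg g<s$. Replacing $g(\xi)$ by $g(1-\xi)$ multiplies $\Lambda_j^\epsilon g$ by $\epsilon$, so $\beta_j^\epsilon J=\epsilon\beta_j^\epsilon$.

In the variables $X_j^\epsilon=H^jv_j^\epsilon$ and $\theta=h/H\in[-1,1]$, the step reads
$$Y=\sum_{j,\epsilon}\theta^ju_j^\epsilon X_j^\epsilon+\theta HAF,\qquad \hat X=VX+H\Gamma,\qquad \Gamma_j^\epsilon=\theta^{1-j}\beta_j^\epsilon F .$$
Here $F_i=f(Y_i,t+c_i\theta H)$, and $V$ multiplies $X_j^\epsilon$ by $\epsilon(-1)^j$. We use the maximum norm over blocks, for which $V$ is an isometry.

### A.1. Smoothness at zero step size

The stages are explicit, so $Y$ and $F$ are smooth in $(X,t,\theta,H)$. We claim that their Taylor coefficients of $\theta^m$ at $\theta=0$ lie in $\mathcal P_m$, in each of the $d$ coordinates.

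This holds for the constant coefficient $\mathbf 1z$ of $Y$. If it holds for $Y$ up to order $m$, then it holds for $F$ up to order $m$. This follows from the chain rule, because entrywise products satisfy $\mathcal P_l\mathcal P_{l'}\subset\mathcal P_{l+l'}$. It then holds for $Y$ up to order $m+1$, by (3.1) and $u_j^\epsilon\in\mathcal P_j$. This proves the claim.

For $j\ge2$, the row $\beta_j^\epsilon$ annihilates $\mathcal P_{j-2}$. Hence $\beta_j^\epsilon F$ is divisible by $\theta^{j-1}$, and $\Gamma$ is smooth in $(X,t,\theta,H)$, including at $\theta=0$ and at $H=0$.

### A.2. A normal form

Put $\Gamma^0=\Gamma|_{\theta=0}$ and $\Phi_t(X)=VX+H\Gamma^0(X,t,H)$. Letting $\theta\to0$ in Theorem 3.1 gives $\Phi_t\circ\Phi_t=\mathrm{id}$. Following Bochner's averaging [2], set
$$\Theta_t=\tfrac12(\mathrm{id}+V\Phi_t)=\mathrm{id}+\tfrac H2V\Gamma^0 .$$
Then $\Theta_t\circ\Phi_t=V\Theta_t$. For general $\theta$,
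$$\Theta_{t+h}(\hat X)-V\Theta_t(X)=H\Bigl[\Gamma+\tfrac12V\Gamma^0(\hat X,t+\theta H,H)-\tfrac12\Gamma^0(X,t,H)\Bigr].$$
The bracket is smooth and vanishes at $\theta=0$. Therefore
$$\Theta_{t+h}(\hat X)=V\Theta_t(X)+hR(X,t,\theta,H) \tag{A.1}$$
with $R$ smooth.

Let $S$ multiply $X_j^\epsilon$ by $\epsilon$. At $H=0$, replacing $X$ by $SX$ replaces $Y$ and $F$ by $JY$ and $JF$, and hence $\Gamma$ by $S\Gamma$. Since $S$ commutes with $V$, we get $R(SX)=SR(X)$ at $H=0$. The point $(z,0,\dots,0)$ is fixed by $S$. Consequently, within distance $O(H)$ of this point,
$$\text{the blocks of }\partial_XR\text{ that couple opposite signs }\epsilon\text{ are }O(H). \tag{A.2}$$

### A.3. Local error

Let $X(t)$ have blocks $H^jz^{(j)}(t)$. Take one step from $X(t)$ and put $\lambda=\hat X-X(t+h)$. By (3.2), the stage errors are $O(h^{s+1})$. With $g(\xi)=\dot z(t+\xi h)$,
$$\lambda_j^\epsilon=H^jh^{1-j}\bigl[\beta_j^\epsilon g(c)-\Lambda_j^\epsilon g+O(h^{s+1})\bigr].$$
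The bracket is $O(h^s)$, because the rule is exact below degree $s$. For $\epsilon_*=(-1)^{s+1}$ it is $O(h^{s+1})$, because both $\beta_j^{\epsilon_*}$ and $\Lambda_j^{\epsilon_*}$ annihilate $(\xi-\frac12)^s$ by parity.

Let a star denote the blocks with sign $\epsilon_*$. Since $j\le s$ and $h\le H$,
$$\lambda=O(hH^s),\qquad \lambda^*=O(hH^{s+1}). \tag{A.3}$$

### A.4. Global error and stability

Take all constants on a fixed ball about zero that contains the exact scaled solution with margin 2. For small $H$, a state within distance 1 of the exact one is mapped into this ball, because $\hat X=VX+O(H)$. The estimates below therefore close by induction over the steps.

Put $\Delta_n=X_n-X(t_n)$ and
$$W_n=\Theta_{t_n}(X_n)-\Theta_{t_n}(X(t_n))=(I+O(H))\Delta_n .$$
By (A.1),
$$W_{n+1}=VW_n+h_n\bigl[R(X_n)-R(X(t_n))\bigr]+(I+O(H))\lambda_n .$$
Gronwall's inequality, (3.5) and (A.3) give $W_n=O(H^s)$. Both $X_n$ and $X(t_n)$ are now within $O(H)$ of $(z(t_n),0,\dots,0)$. So (A.2) yields
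$$|W_{n+1}^*|\le(1+Kh_n)|W_n^*|+Kh_nH^{s+1}.$$
Since $W_0^*=O(H^{s+1})$, we conclude that
$$\Delta_n=O(H^s),\qquad \Delta_n^*=O(H^{s+1}). \tag{A.4}$$
For odd $s$ the starred blocks include $z$. This proves part 1 for $\Psi^{\mathrm P,2k}$.

For the difference of two numerical trajectories, the same recursion holds without $\lambda_n$. It also holds backward, because (A.1) covers $\theta<0$. Gronwall's inequality gives part 2 for both families.

### A.5. Order of the Lobatto methods

Now $s\ge4$ is even, $\epsilon_*=-1$ and $\beta_0^+=b^\top$. For $1\le j\le s+1$, we have $j\le2s-3$, so (3.4) gives
$$b^\top u_j=\int_0^1\Bigl(\frac{\xi^j}{j!}-\frac{(1-\xi)\xi^{j-1}}{(j-1)!}\Bigr)d\xi=0 .$$
Since $b^\top J=b^\top$, also $b^\top u_j^\pm=0$.

In step $n$, write $\delta_n=z_n-z(t)$, $E=Y-z(t+ch)$ and $\tilde F=F-\dot z(t+ch)$. By (3.2),
$$E=\mathbf 1\delta_n+\sum_{j=1}^s\sum_\epsilon\theta^ju_j^\epsilon(\Delta_n)_j^\epsilon+hA\tilde F-h^{s+1}u_{s+1}z^{(s+1)}(t)+O(h^{s+2}). \tag{A.5}$$
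Together with (A.4), this gives $E=O(H^s)$ and $E-JE=O(H^{s+1})$. The row $b^\top(C-\frac12I)$ changes sign under $J$, so
$$b^\top(C-\tfrac12I)E=O(H^{s+1}).$$

Let $M$ and $\dot M$ be $\partial_zf$ along the solution and its time derivative, both at $t+h/2$. Then
$$\tilde F_i=\bigl(M+(c_i-\tfrac12)h\dot M\bigr)E_i+O(H^{s+2}).$$
Put $\mu=b^\top E$. Using (3.4), we obtain
$$b^\top\tilde F=M\mu+O(H^{s+2}),\qquad b^\top A\tilde F=\tfrac12M\mu+O(H^{s+1}).$$
Multiplying (A.5) by $b^\top$ gives $\mu=\delta_n+\frac h2M\mu+O(H^{s+2})$. Hence $|\mu|\le2|\delta_n|+KH^{s+2}$.

Finally, $\delta_{n+1}=\delta_n+hb^\top\tilde F+O(h^{2s-1})$ and $2s-1\ge s+3$. Thus
$$|\delta_{n+1}|\le(1+Kh_n)|\delta_n|+Kh_nH^{s+2}.$$
Since $\delta_0=0$ and $s+2=2k$, Theorem 3.2 follows. ∎

## Appendix B. Proof of the order barriers

Throughout, the method satisfies the hypotheses of Theorem 4.1.

### B.1. Consequences of two-sided stability

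**Lemma B.1.** *The matrix $V$ is block diagonal with respect to the grades. It is diagonalizable, with eigenvalues of modulus one.*

*Proof.* The closure of the set of products in Definition 2.1 is a compact subsemigroup of $GL_r(\mathbb R)$. It is therefore a compact group, and preserves an inner product. So $D_\theta^{-1}VD_\theta$ is orthogonal for this inner product when $\theta\in[1,\rho]$. This is an identity between Laurent polynomials, so it holds for all $\theta>0$. The entries $\theta^{\nu_{i'}-\nu_i}V_{ii'}$ are thus bounded on $(0,\infty)$, which forces $V_{ii'}=0$ for $\nu_i\ne\nu_{i'}$. Orthogonality at $\theta=1$ gives the second claim. ∎

Let $V_j,U_j,B_j,e_j$ denote the parts belonging to grade $j$. Terms belonging to an absent grade are zero. Let the row $\ell$ select the output among the blocks of grade 0, and put $b_k^\top=\ell V_0^kB_0$. For a polynomial $P$, define the defects
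$$\begin{aligned}
\tau_j(P)&=e_jP^{(j)}(1)-V_je_jP^{(j)}(0)-B_jP'(c),\\
\sigma(P)&=P(c)-AP'(c)-\sum_jU_je_jP^{(j)}(0).
\end{aligned}$$

Call a sequence *trigonometric* if it is a finite linear combination of terms $\zeta^k$, or of terms $\eta^k\zeta^l$, with $|\eta|=|\zeta|=1$. Its coefficients are limits of averages. It therefore vanishes identically if its mean modulus over $[0,N)$, respectively $[0,N)^2$, tends to zero.

### B.2. Resonant grids

**Lemma B.2.** *Let $P_q(\xi)=\xi^q/q!$, $a\in\{0,1\}$ and $j,k,l\ge0$. Then:*

1. *$\ell V_0^k\tau_0(P_q)=0$ for $q\le p$;*
2. *$b_k^\top C^a\sigma(P_q)=0$ for $q<p-a$;*
3. *$b_k^\top C^aU_jV_j^l\tau_j(P_q)=0$ if $q<p-a$, or if $q=p-a\ne j$.*

*Proof.* Apply the method to $\dot y=P_q'(t)$, $y(0)=P_q(0)$. Put
$$y_n(\xi)=P_q(t_n+\xi h_n)=h_n^qP_q(\xi)+\text{terms of lower degree}.$$
By Lemma B.1, the errors (exact minus numerical) of the blocks of grade $j$ and of the stages are
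$$\varepsilon_n^j=\sum_{m<n}h_m^{-j}V_j^{n-1-m}\tau_j(y_m),\qquad E_n=\sigma(y_n)+\sum_jh_n^jU_j\varepsilon_n^j . \tag{B.1}$$

We use the following scaling. Suppose an output error after $N$ steps is homogeneous of degree $\alpha$ in $h_0,\dots,h_{N-1}$. Applying Definition 2.1 with $h=1/(\rho N)$ shows that this expression is $O(N^{\alpha-p})$ uniformly on $[1,\rho]^N$.

*Part 1.* By induction on $q$, the output error is $\sum_{m<N}h_m^q\,\ell V_0^{N-1-m}\tau_0(P_q)$. For $q=0$, these partial sums tend to zero. For $1\le q\le p$, they are bounded on $[1,\rho]^N$. Choose $h_m\in\{1,\rho\}$ according to the signs of the terms, and compare with the opposite choice. This shows that $\sum_k|\ell V_0^k\tau_0(P_q)|<\infty$. In both cases the trigonometric sequence $\ell V_0^k\tau_0(P_q)$ tends to zero, so it vanishes.

*Parts 2 and 3.* Append the equation $\dot z=t^a(P_q(t)-y)$ with $z(0)=0$. Its exact solution is zero, and its numerical solution is
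$$z_N=\sum_{n<N}h_n\,b_{N-1-n}^\top(t_nI+h_nC)^aE_n .$$
We treat $a=0$ first and $a=1$ second, each by induction on $q\le p-a$. When $a=1$, the term containing $t_n$ vanishes by the case $a=0$ and (B.1). The induction hypothesis removes the lower-degree terms of $y_n$. Put
$$g(k)=b_k^\top C^a\sigma(P_q),\qquad d_j(k,l)=b_k^\top C^aU_jV_j^l\tau_j(P_q).$$
We are left with
$$z_N=\sum_{n<N}h_n^{q+a+1}g(N-1-n)+\sum_j\sum_{m<n<N}h_n^{1+a+j}h_m^{q-j}\,d_j(N-1-n,\,n-1-m). \tag{B.2}$$
On $[1,\rho]^N$ this is $O(N)$, and it is $O(1)$ if $q<p-a$.

Let $N=2M$ and fix $\kappa\in[1,\rho]$. Choose $h_m=\rho^{\alpha_m}$ for $m<M$ and $h_n=\kappa^{\beta_n}$ for $n\ge M$, with $\alpha_m,\beta_n\in\{0,1\}$. The mixed difference $z_N(\alpha,\beta)-z_N(\alpha,0)-z_N(0,\beta)+z_N(0,0)$ equals
$$\sum_j(\kappa^{1+a+j}-1)(\rho^{q-j}-1)\sum_{m<M\le n<N}\alpha_m\beta_n\,d_j(N-1-n,\,n-1-m).$$
This bilinear form is $O(N)$ on vectors with entries in $\{0,1\}$. By bilinearity, it is $O(N)$ on all complex vectors with entries of modulus at most one.

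Write $d_j(k,l)=\sum_{\eta,\zeta}\hat d_j(\eta,\zeta)\eta^k\zeta^l$. Fix a pair $(\eta,\zeta)$ and take $\alpha_m=\zeta^m$, $\beta_n=(\eta/\zeta)^n$. For every other pair, at least one of the two geometric sums is bounded. The inner sum is therefore
$$M^2\eta^{N-1}\zeta^{-1}\hat d_j(\eta,\zeta)+O(M).$$
It follows that
$$\sum_j(\kappa^{1+a+j}-1)(\rho^{q-j}-1)\,\hat d_j(\eta,\zeta)=0\qquad\text{for all }\kappa\in[1,\rho].$$
The functions $\kappa^{1+a+j}-1$ are linearly independent, so $d_j=0$ for every $j\ne q$.

If $q<p-a$, formula (B.2) now becomes
$$z_N=\sum_{n<N}h_n^{q+a+1}\chi(N-1-n,n),\qquad \chi(k,n)=g(k)+\sum_{l<n}d_q(k,l).$$
Choosing the steps by sign, as in part 1, gives $\sum_{k+n=N-1}|\chi(k,n)|\le K$ for all $N$. In particular $\chi$ is bounded, so it has no term linear in $n$ and is trigonometric. Its mean modulus over $[0,N)^2$ is $O(1/N)$, so $\chi=0$. Taking $n=0$ gives $g=0$, and taking differences in $n$ gives $d_q=0$. ∎

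Put $b=b_0$. Part 1 with $q=0$ gives $\ell V_0e_0=\ell e_0=1$. Part 1 with $k=0$ then says that
$$b^\top G(c)=\int_0^1G\qquad(\deg G\le p-1). \tag{B.3}$$

### B.3. Conditions on the nodes

Call a grade $j\ge1$ *admissible* if there is $\zeta\ne0$ such that
$$G^{(j-1)}(1)=\zeta\,G^{(j-1)}(0)$$
for every polynomial $G$ of degree at most $s+1$ that vanishes at all nodes.

**Lemma B.3.** *Let $a\in\{0,1\}$ and $p\ge s+2+a$. Put $\gamma_j=b^\top C^aU_je_j$. Then*
$$b^\top C^a\bigl(P(c)-AP'(c)\bigr)=\sum_j\gamma_jP^{(j)}(0)\qquad(\deg P\le s+1). \tag{B.4}$$
*Every $j\in\{1,\dots,s+1\}$ with $\gamma_j\ne0$ is admissible.*

*Proof.* Equation (B.4) is part 2 of Lemma B.2. If $\gamma_j\ne0$, some spectral projection $\Pi_\zeta$ of $V_j$ satisfies $b^\top C^aU_j\Pi_\zeta e_j\ne0$. This projection is a polynomial in $V_j$, and $j<p-a$. Part 3 of Lemma B.2 therefore gives
$$b^\top C^aU_j\Pi_\zeta\tau_j(P)=0\qquad(\deg P\le s+2).$$
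Take $P'=G$ with $G(c)=0$, and use $\Pi_\zeta V_j=\zeta\Pi_\zeta$. ∎

**Lemma B.4.**

1. *If grade 1 is admissible, then 0 and 1 are nodes and grade 2 is not admissible.*
2. *If the nodes are distinct and lie in $[0,1]$, no grade $j$ with $2\le j\le s$ is admissible.*

*Proof.* Let $\pi$ be the monic polynomial with one simple zero at each distinct node.

For part 1, the choice $G=\xi\pi$ gives $\pi(1)=0$, and then $G=\pi$ gives $\pi(0)=0$. Now $G=\xi\pi$ has $G'(0)=0$ and $G'(1)=\pi'(1)\ne0$.

For part 2, put $l=j-1$. By Rolle's theorem, all zeros of $\pi^{(l)}$ lie in $(0,1)$, and all zeros of $\pi^{(l-1)}$ lie in $[0,1]$. Hence
$$\lambda=l\,\pi^{(l-1)}(0)/\pi^{(l)}(0)\le0 .$$
The polynomial $G=(\xi-\lambda)\pi$ satisfies
$$G^{(l)}(0)=0,\qquad G^{(l)}(1)=(1-\lambda)\pi^{(l)}(1)+l\,\pi^{(l-1)}(1)>0 .$$
So grade $j$ is not admissible. ∎

Suppose now that the nodes are distinct and lie in $[0,1]$, and that $p\ge s+2+a$. Let $G$ be the Lagrange basis polynomial of a node $c_m\ne0$, and insert $P(\xi)=\int_0^\xi G$ into (B.4). We have $P(0)=0$. Lemmas B.3 and B.4 give $\gamma_1G(0)=0$ and $\gamma_2=\dots=\gamma_s=0$. So the right-hand side of (B.4) vanishes. Using (B.3) twice and integrating by parts, we obtain
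$$\sum_ib_ic_i^aA_{im}=\int_0^1\xi^aP\,d\xi=\int_0^1\frac{1-\xi^{a+1}}{a+1}\,G\,d\xi=b_m\frac{1-c_m^{a+1}}{a+1}\qquad(c_m\ne0). \tag{B.5}$$

### B.4. Proof of Theorem 4.1

*Part 1.* A quadrature rule with $s$ real nodes is exact up to degree at most $2s-1$, with equality only for the Gauss rule. So (B.3) gives $p\le2s$. If $p=2s$ and $s\ge2$, the nodes are distinct and lie in $(0,1)$, the weights are positive, and $p\ge s+2$. The last column of $A$ is zero. Hence (B.5) with $a=0$ and $m=s$ gives $b_s(1-c_s)=0$, a contradiction.

*Part 2.* Suppose $p\ge s+3$. Subtracting (B.5) for $a=1$ from (B.5) for $a=0$ gives
$$\sum_{i>m}b_i(1-c_i)A_{im}=\tfrac12b_m(1-c_m)^2\qquad(c_m\ne0).$$
Since $\int_0^1\xi(1-\xi)\,d\xi\ne0$, some node in $(0,1)$ has a nonzero weight. Let $c_m$ be the last such node. The nodes increase, so $b_i(1-c_i)=0$ for all $i>m$. The left-hand side is then zero and the right-hand side is not.

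*Part 3.* Suppose $A=0$ and $p\ge s+2$. Equations (B.3) and (B.4) with $a=0$ give $\gamma_1=\frac12$ and $\gamma_2=\frac16$. By Lemma B.3, grades 1 and 2 are both admissible, which contradicts Lemma B.4.

*Part 4.* For $\dot z=z$, $z(0)=1$, one step multiplies the state by
$$V+hD_h^{-1}B(I-hA)^{-1}UD_h .$$
The grades are at most 1 and $A^s=0$, so this matrix is a polynomial in $h$ of degree at most $s+1$.

Put $\kappa=(\rho-1)/(s+2)$ and $h=1/(\rho N)$. Draw $N$ steps independently from the values $h(1+i\kappa)$, $0\le i\le s+2$, with probabilities $2^{-s-1}\binom{s+2}{i}$. Use only even $i$ in one experiment, and only odd $i$ in another. The two distributions agree on polynomials of degree at most $s+1$, so $z_N$ has the same expectation in both experiments.

The expectations of the exact value $e^{t_N}$ are $m_+^N$ and $m_-^N$, where $m_\pm\ge1$ and
$$|m_+-m_-|=2^{-s-1}e^h(e^{\kappa h}-1)^{s+2}.$$
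They differ by at least $N|m_+-m_-|$, which is at least a positive constant times $h^{s+1}$. Order $p$ bounds the same difference by $O(h^p)$. Hence $p\le s+1$. ∎
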